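\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\DR}{\mathcal{D}_R}
\newcommand{\US}{\mathcal{US}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Uniform Stability of Composite Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saha, Jain and Tewari showed that Composite Objective Mirror Descent (COMiD) with step size $\eta$ moves $O(\eta)$ per round on average, however steep its composite term is. We determine how far this extends to individual rounds. For $\eta\asymp T^{-1/2}$, the longest possible step is $\Theta(T^{-1/4}\sqrt{\log T})$. The upper bound holds for every strongly convex mirror map, so COMiD is uniformly stable at its usual step sizes. The lower bound, including the logarithm, is attained by the entropy on a simplex with $O(\log T)$ vertices. Eight vertices already allow steps of order $T^{-1/4}$, on losses where dual averaging moves $O(T^{-1/2})$. We also show that a polynomial loss persists for mirror maps of any condition number $\kappa>1$. The exponent of this loss is asymptotic to $(\kappa-1)^2/16$ as $\kappa\to1$ and tends to $1/2$ as $\kappa\to\infty$.
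\end{abstract}

\section{Introduction}

An online algorithm can be stable in two senses: the total distance it travels may be small, or each of its steps may be short. Saha, Jain and Tewari \cite{SJT} call these \emph{online stability} and \emph{uniform stability}. The first, together with a bound on forward regret, controls regret. The second is needed when the decision may change only by a limited amount in any one round.

For Follow-The-Leader, its regularized version, Regularized Dual Averaging (RDA) and Implicit Online Learning (IOL), the analysis in \cite{SJT} bounds every step. COMiD \cite{DSST} is the exception. Its losses have the form $\ell_t+r$, where $\ell_t$ is $L$-Lipschitz but the fixed convex function $r$ need not be. It is proved in \cite{SJT} that COMiD travels at most $2\eta LT$ in total. The authors remark, without giving an example, that uniform stability can fail. For a single step their argument gives $2\eta L\sqrt T$, which does not vanish at the usual step size.

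We first show that, on a set of diameter $D$, every step is at most $\eta L+\sqrt{\eta LD(1+\ln T)}$. A similar bound holds for varying step sizes. Under the hypotheses and step sizes of the COMiD theorem in \cite{SJT}, the algorithm is therefore uniformly stable after all.

Our main example shows that this bound cannot be improved, even for the entropic mirror map started at the uniform distribution. For $\eta\asymp T^{-1/2}$, the worst step has length $\Theta(T^{-1/4}\sqrt{\log T})$, polynomially more than for RDA. The example also identifies when the remark in \cite{SJT} is correct: for step sizes $\eta\gtrsim T^{-1/2}$, the worst step tends to zero if and only if $\eta\ln T\to0$.

One might blame the unbounded curvature of the entropy. We therefore study mirror maps whose curvature lies between $1$ and $\kappa$. With $n=\min\{T,\lceil D/(\eta L)\rceil\}$, we bound every step, up to a logarithm and a factor depending on $\kappa$, by
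\[
\eta L\,n^{\gamma(\kappa)},\qquad \gamma(\kappa)=\frac{(\sqrt\kappa-1)^2}{2(\kappa+1)}.
\]
Two further examples show that a positive exponent is necessary for every $\kappa>1$, and that $\gamma(\kappa)$ is asymptotically sharp both as $\kappa\to1$ and as $\kappa\to\infty$.

Sections~\ref{sec:prelim} and~\ref{sec:setup} fix the notation and the setting, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:upper} proves the general upper bound and Section~\ref{sec:entropy} matches it. Section~\ref{sec:smooth} treats well-conditioned mirror maps, and Section~\ref{sec:conclusion} lists what remains open.

\section{Bregman Divergences and Conditioning}\label{sec:prelim}

\begin{definition}
The Bregman divergence of a convex function $R$ is $\DR(u,w)=R(u)-R(w)-\ip{\nabla R(w)}{u-w}$. We call $R$ a \emph{mirror map} on $\C$ if $\DR(u,w)\ge\frac12\|u-w\|^2$ for all $u,w\in\C$ such that $R$ is differentiable at $w$.
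\end{definition}

By Pinsker's inequality, the entropic map $R(w)=\sum_iw_i\ln w_i$ is a mirror map on the probability simplex for the $\ell_1$ norm.

\begin{definition}
A differentiable function $R:\RR^d\to\RR$ is \emph{$\kappa$-conditioned} if, in the Euclidean norm, it is $1$-strongly convex and its gradient is $\kappa$-Lipschitz.
\end{definition}

For such an $R$, any $u=w-w'$ and $p=\nabla R(w)-\nabla R(w')$ satisfy
\begin{equation}\label{eq:coco}
\ip pu\ge\|u\|^2,\qquad (\kappa+1)\ip pu\ge\|p\|^2+\kappa\|u\|^2.
\end{equation}
The second inequality is \cite[Theorem 2.1.12]{Nes}.

Throughout, $\|\cdot\|_*$ is the dual norm, $(a)_+=\max\{a,0\}$, and $\one$ is the all-ones vector. Logarithms of vectors are taken coordinatewise.

\section{Setup}\label{sec:setup}

We work in the setting of \cite{SJT}. The set $\C\subset\RR^d$ is compact and convex, with diameter at most $D$. In round $t$ the learner plays $w_t\in\C$ and suffers $\ell_t(w_t)+r(w_t)$. Both functions are convex, and the gradient $g_t=\nabla\ell_t(w_t)$ satisfies $\|g_t\|_*\le L$. No bound is placed on the size or slope of $r$. COMiD starts at a minimizer $w_1$ of $r$ on $\C$ and updates by
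\begin{equation}\label{eq:comid}
\text{COMiD:}\qquad w_{t+1}=\operatorname*{argmin}_{w\in\C}\ \eta_t\big(\ip{g_t}{w}+r(w)\big)+\DR(w,w_t).
\end{equation}
As usual, the updates are assumed to be well defined, with $R$ differentiable at each iterate. We normalize $r(w_1)=0$. The quantity we study is the \textbf{uniform stability}
\[
\US(T)=\|w_T-w_{T+1}\|.
\]
Both the upper bounds and the examples use the standard optimality condition for \eqref{eq:comid}.

\begin{lemma}\label{lem:opt}
Let $R$ be differentiable at $w_t,w_{t+1}\in\C$. Then \eqref{eq:comid} holds if and only if
\begin{equation}\label{eq:opt}
\nabla R(w_t)-\nabla R(w_{t+1})=\eta_t(g_t+s_{t+1})
\end{equation}
for a subgradient $s_{t+1}$ of $r$ at $w_{t+1}$ relative to $\C$. In that case, every $u\in\C$ satisfies
\begin{equation}\label{eq:three}
\eta_t\big(\ip{g_t}{w_{t+1}-u}+r(w_{t+1})-r(u)\big)\le\DR(u,w_t)-\DR(u,w_{t+1})-\DR(w_{t+1},w_t).
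\end{equation}
\end{lemma}

Inequality \eqref{eq:three} is the subgradient inequality for $s_{t+1}$, rewritten with the three-point identity.

In all our examples the step size is constant, the $\ell_t$ are linear, $r$ is polyhedral, and $w_1$ minimizes $R$ as well as $r$. For linear $\ell_t$, COMiD coincides with IOL \cite{KB} applied to $\ell_t+r$, so the examples apply to that algorithm too.

\section{Related Work}\label{sec:related}

Stability conditions for online learning were studied by Ross and Bagnell \cite{RB} and in \cite{SJT}, which is the closest work to ours. For RDA \cite{Xiao} with an auxiliary regularizer taking values in $[0,B^2]$, it is shown in \cite{SJT} that
\begin{equation}\label{eq:rda}
\US_{\mathrm{RDA}}(T)\le(2L+B)/\sqrt{T-1}
\end{equation}
for every $r$. McMahan \cite{McM} showed that composite mirror descent and dual averaging are closely related, one difference being that the former linearizes past copies of $r$. Mhaisen and Iosifidis \cite{MI} compare the total movement of lazy and greedy gradient methods. We know of no earlier sharp bound on a single non-Euclidean COMiD step that is independent of $r$.

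Our general upper bound borrows the suffix-averaging argument of Shamir and Zhang \cite{SZ} from the study of last iterates. Liu and Zhou \cite{LZ} prove last-iterate bounds for composite stochastic mirror descent. The logarithm in the last-iterate error of the subgradient method is known to be necessary \cite{HLPR,ZG}, and its dependence on the dimension is determined in \cite{BCCP}. Gu and Yang \cite{GY} give the tight last-iterate subgradient norm for the Euclidean proximal point method. These results concern the minimization of one fixed objective, whereas our losses are adversarial and we measure the length of a step.

Two recent papers exhibit other weaknesses of non-Euclidean mirror descent. Vansover-Hager et al.\ \cite{VSSK} show exponential sensitivity to the initial point. Schlisselberg et al.\ \cite{SSKM} show that entropic mirror descent tolerates only exponentially small optimization errors. Like their construction, ours drives some coordinates exponentially close to zero. However, we study a single run with exact updates.

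\section{Uniform stability for arbitrary mirror maps}\label{sec:upper}

A step much longer than $\eta_tL$ must be paid for by a large drop in $r$. It therefore suffices to bound $r$ along the run, which we do using forward regret against the algorithm's own earlier iterates.

\begin{theorem}\label{thm:upper}
Let $T\ge2$ and $\Lambda_T=1+\ln\big(\sum_{t<T}\eta_t/\eta_{T-1}\big)$. For every mirror map and all positive step sizes,
\[
r(w_T)\le LD\Lambda_T\qquad\text{and}\qquad \US(T)\le\eta_TL+\sqrt{\eta_TLD\Lambda_T}.
\]
\end{theorem}

\begin{proof}
\textbf{Forward Regret:} For $1\le j<T$, put
\[
\tau_j=\sum_{t=j}^{T-1}\eta_t,\qquad m_j=\frac1{\tau_j}\sum_{t=j}^{T-1}\eta_t\,r(w_{t+1}).
\]
Sum \eqref{eq:three} over $j\le t<T$ with $u=w_j$. The right side telescopes to a nonpositive number, and $|\ip{g_t}{w_{t+1}-w_j}|\le LD$. Hence $m_j\le r(w_j)+LD$, and in particular $m_1\le LD$. For $j\le T-2$ we obtain
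\[
\tau_jm_j=\eta_jr(w_{j+1})+\tau_{j+1}m_{j+1}\ge\tau_jm_{j+1}-\eta_jLD.
\]
Thus $m_{j+1}-m_j\le LD\,\eta_j/\tau_j\le LD\ln(\tau_j/\tau_{j+1})$. Summing over $j$ gives $r(w_T)=m_{T-1}\le LD\Lambda_T$.

\textbf{Stability:} Apply \eqref{eq:three} with $t=T$ and $u=w_T$. Strong convexity and $r(w_{T+1})\ge0$ give
\[
\US(T)^2\le\eta_TL\,\US(T)+\eta_T\,r(w_T).
\]
Solving this quadratic inequality proves the second claim.
\end{proof}

The step sizes used in \cite{SJT} are $\eta_t\asymp T^{-1/2}$ and $\eta_t=1/(\alpha t)$. In both cases $\Lambda_T=O(\log T)$, so $\US(T)\to0$ at a rate that does not depend on $r$.

\section{Example: the entropic mirror map}\label{sec:entropy}

In this section $\C$ is the simplex in $\RR^d$ with the $\ell_1$ norm, $R$ is the entropic map, and $w_1$ is uniform. Thus $D=2$. We take $L=1$, since the general case follows by rescaling $\eta$, $g_t$ and $r$.

We first describe the idea. The adversary pushes the iterate up $K$ stairs, each of which raises $r$ by a constant. The function $r$ pulls mass back to the lower stairs, but their weights have been made exponentially small and take a long time to recover. Each stair is climbed four times faster than the previous one, so there is time for about $\log T$ of them. The stored height is then transferred to a second part of $r$, which is very steep in a nearly empty coordinate $y$. When $y$ recovers, a drop of order $K$ becomes available in a single round. That drop pays for a step of length about $\sqrt{\eta K}$.

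\subsection{The construction}

\begin{theorem}\label{thm:entropy}
Let $K,m\ge1$ and $d\ge2K+6$ be integers, and suppose that
\begin{equation}\label{eq:params}
\eta K(m+1)\le\tfrac23,\qquad \eta T\ge4K4^K+2m+\ln(50d/\eta^2)+1.
\end{equation}
There are a polyhedral convex function $r\ge0$ with $r(w_1)=0$ and linear losses with $\|g_t\|_\infty\le1$ for which entropic COMiD with step size $\eta$ has
\[
\US(T)\ge\eta K\sqrt m/25.
\]
\end{theorem}

\begin{proof}
Name $K+3$ of the coordinates $a_1,\dots,a_{K-1},x,y,z,z'$. The remaining $d-K-3\ge K+3$ coordinates will always be equal, and $a_0$ denotes their sum. We regard these symbols as linear forms on $\RR^d$ and identify each form with its coefficient vector. Set
\[
\varepsilon=\frac{\eta^2K^2m}{50},\qquad \delta=\sqrt{\varepsilon/2}=\frac{\eta K\sqrt m}{10},\qquad \rho=\frac2\eta+\frac K6.
\]
By \eqref{eq:params}, we have $\eta K\le1/3$, $\varepsilon\le\eta K/75\le1/225$ and $\rho\le3/\eta$. Define the linear forms
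\begin{align*}
H_j&=x+a_0+\dots+a_{j-1}\quad(1\le j\le K),& Z&=(z+z')/2,\\
P&=\tfrac K3(x-Z)-\rho y,& Q&=P+\tfrac1\eta\big(y-\varepsilon Z-\delta(z-z')\big),
\end{align*}
and the composite term
\[
r(v)=\sum_{j=1}^K\Big(\tfrac12\ip{\one}{v}-H_j(v)\Big)_++\max\{0,P(v),Q(v)\}.
\]

We describe the run by positive vectors $v_t$, with $w_t=v_t/\|v_t\|_1$ and $v_1=\one$. Since $r$ is positively homogeneous, it has the same subgradients at $v_t$ and $w_t$. Write $\equiv$ for equality up to a multiple of $\one$. By Lemma~\ref{lem:opt}, it suffices to arrange that
\begin{equation}\label{eq:eg}
\ln v_{t+1}\equiv\ln v_t-\eta(g_t+s_{t+1}),\qquad s_{t+1}\in\partial r(v_{t+1}).
\end{equation}
Call the $j$th hinge in $r$ \emph{on} if $H_j$ holds at most half of the total weight, and \emph{off} if it holds at least half. A hinge that is on has a subgradient $\equiv-H_j$, and one that is off has subgradient $0$. Since $\rho\ge1/\eta$, we also have
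\begin{equation}\label{eq:idle}
z=z'=1\ \text{ and }\ x\le1\quad\Longrightarrow\quad P\le0\ \text{ and }\ Q\le0.
\end{equation}

Let $N_i=4^{K-i}\lceil8K/\eta\rceil$ for $1\le i\le K$. Using $\eta\lceil8K/\eta\rceil\le9K$ and $\sum_{l\ge1}l4^{-l}=4/9$, we get
\begin{equation}\label{eq:times}
\eta\sum_iN_i\le3K4^K,\qquad \eta\sum_i(i-1)N_i\le K4^K.
\end{equation}
The run has four parts, of lengths $T_0$, $\sum_iN_i$, $m$ and $1$, where $T_0$ is chosen to make the total $T$. By \eqref{eq:params} and \eqref{eq:times},
\begin{equation}\label{eq:T0}
\eta T_0\ge K4^K+2m+\ln(50d/\eta^2).
\end{equation}

\textbf{Preparation:} Over $T_0$ rounds, move $\ln v$ at constant velocity until
\begin{gather*}
a_0=(K+3)3^K,\qquad a_k=3^{K-k}\quad(1\le k<K),\qquad z=z'=1,\\
x=\exp\Big(-\eta\sum_i(i-1)N_i\Big),\qquad y=\varepsilon e^{-2m}.
\end{gather*}
At a fraction $\phi\in[0,1]$ of the way, $a_0\ge(K+3)3^{K\phi}$, while each of the $K+3$ named coordinates is at most $3^{K\phi}$. All hinges are therefore off. By \eqref{eq:idle}, $r=0$ along this path, including at $v_1$. Take $s_{t+1}=0$ and $g_t=(\ln v_t-\ln v_{t+1})/\eta$. By \eqref{eq:times} and \eqref{eq:T0}, no coordinate of $\ln v$ changes by more than $\eta T_0$ in total, so $\|g_t\|_\infty\le1$.

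\textbf{Climbing:} There are $K$ phases. In each of the $N_i$ rounds of phase $i$, set
\[
\ln v_{t+1}=\ln v_t+\eta\Big(\sum_{j<i}H_j-a_{i-1}\Big).
\]
The coordinates $y,z,z'$ do not change. The coordinate $x$ is nondecreasing and equals $1$ at the end of phase $K$, so \eqref{eq:idle} applies throughout.

The quantity $\ln a_{i-1}$ is constant before phase $i$, falls by $\eta N_i$ during phase $i$, and rises by $\eta lN_{i+l}$ during phase $i+l$. From the end of phase $i$ to the end of phase $K$, it follows that
\begin{equation}\label{eq:past}
a_{i-1}\le(K+3)3^Ke^{-5\eta N_i/9}\le(K+3)3^Ke^{-40K/9}\le\frac1{4K}.
\end{equation}
The last step uses $4K(K+3)3^K\le48^K$.

Consider any point reached in phase $i$. For $j<i$, \eqref{eq:past} gives $H_j\le1+\frac14\le z+z'$, so hinge $j$ is on. For $j>i$, the form $H_j$ includes $a_{j-1}=3^{K-j+1}$. The weight outside $H_j$ is at most $3+\sum_{k=j}^{K-1}3^{K-k}\le3^{K-j+1}$, so hinge $j$ is off. Hence there is a subgradient
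\[
s_{t+1}\equiv-\sum_{j<i}H_j-\beta_tH_i,\qquad\beta_t\in\{0,1\}.
\]
The vector $g_t=\beta_tH_i+a_{i-1}-\one$ has entries in $[-1,1]$ and satisfies \eqref{eq:eg}.

\textbf{Transfer:} In each of the next $m$ rounds, take $g_t=0$ and
\begin{equation}\label{eq:transfer}
\ln v_{t+1}=\ln v_t+\eta\Big(\sum_{j=1}^KH_j-P-\frac K6\one\Big).
\end{equation}
After $k$ such rounds, $1\le k\le m$, we have
\[
x=e^{\eta Kk/2},\qquad y=\varepsilon e^{-2(m-k)}\le\varepsilon k/m,\qquad z=z'=1.
\]
Each $\ln a_i$ rises by at most $\eta K$ per round. Even after $m+1$ rounds of \eqref{eq:transfer}, the bounds \eqref{eq:params} and \eqref{eq:past} give
\begin{equation}\label{eq:allon}
H_K\le e^{1/3}+\tfrac14e^{2/3}<2.
\end{equation}
All hinges are thus on. Moreover,
\[
P\ge\frac{\eta K^2k}6-\frac{3\eta K^2k}{50}\ge0,\qquad Q-P=\frac{y-\varepsilon}\eta\le0.
\]
So $P$ attains the maximum in the last term of $r$, and \eqref{eq:eg} holds.

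\textbf{The long step:} In round $T$, take $g_T=0$ and apply \eqref{eq:transfer} with $Q$ in place of $P$. This replacement affects only $y,z,z'$. The new point has
\[
x=e^{\eta K(m+1)/2},\qquad y=e\varepsilon,\qquad z=e^{\varepsilon/2+\delta},\qquad z'=e^{\varepsilon/2-\delta}.
\]
Here $Z=e^{\varepsilon/2}\cosh\delta$, so $1\le Z\le e^\varepsilon\le\min\{1.01,e^{\eta K/2}\}$. All hinges remain on by \eqref{eq:allon}. Since $x-Z\ge\eta Km/2$ and $z-z'=2Z\tanh\delta\le2Z\delta$,
\[
P\ge\eta K^2m\Big(\frac16-\frac{3e}{50}\Big)>0,\qquad
\eta(Q-P)\ge e\varepsilon-Z(\varepsilon+2\delta^2)=(e-2Z)\varepsilon>0.
\]
Now $Q$ attains the maximum, so \eqref{eq:eg} holds in this round too.

The form $z-z'$ vanishes at $w_T$. At $v_{T+1}$ it is at least $2\delta$, and $\|v_{T+1}\|_1\le2+2Z+e\varepsilon<5$. Therefore $\|w_{T+1}-w_T\|_1\ge2\delta/5=\eta K\sqrt m/25$.
\end{proof}

\subsection{The optimal rate}

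\begin{corollary}\label{cor:rate}
Fix $a>0$. For all sufficiently large $T$, all $a/\sqrt T\le\eta\le1/3$ and all $8\le d\le T$, there is an instance of entropic COMiD on $d$ vertices with
\[
\US(T)\ge c_a\min\Big\{1,\sqrt{\eta\min\{d,\ln T\}}\Big\},
\]
where $c_a>0$ depends only on $a$. Consequently, the supremum of $\US(T)$ over all mirror maps and all instances with $L=1$ and $D=2$ is
\[
\Theta\big(\min\{1,\sqrt{\eta\ln T}\}\big),
\]
and the entropic map on $\lceil\ln T\rceil$ vertices attains this order.
\end{corollary}

\begin{proof}
Let $b=\min\{1,a^2\}$ and choose
\[
K=\Big\lfloor\min\Big\{\frac{d-6}2,\ \frac{\log_4T}4,\ \frac1{3\eta}\Big\}\Big\rfloor,\qquad
M=\frac1{3\eta K},\qquad m=\max\{1,\lfloor bM\rfloor\}.
\]
Then $K\ge1$, $M\ge1$ and $bM/2\le m\le M$, which gives the first condition in \eqref{eq:params}. Since $a^2\le\eta^2T$, we have $2m\le2+\frac23\eta T$. The other terms in the second condition are $O(T^{1/4}\log T)$, so it also holds for large $T$. Theorem~\ref{thm:entropy} yields $\US(T)\ge\sqrt{b\eta K/6}/25$, which is the claimed lower bound. The upper bound follows from Theorem~\ref{thm:upper} and $\US(T)\le D$.
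\end{proof}

For $d=8$ and $\eta\asymp T^{-1/2}$, COMiD can thus move $\Omega(T^{-1/4})$ in round $T$. On the same losses, entropic RDA moves $O(T^{-1/2})$ by \eqref{eq:rda}. At the other extreme, take $\eta=1/\ln T$ and $d=\lceil\ln T\rceil$. The total movement is then $o(T)$, yet the last step can have constant length.

\section{Analysis of well-conditioned mirror maps}\label{sec:smooth}

We now use the Euclidean norm and a constant step size $\eta$. For $\kappa>1$, put
\[
\beta=\frac{2\sqrt\kappa}{\kappa+1},\qquad
\gamma(\kappa)=\frac{1-\beta}2=\frac{(\sqrt\kappa-1)^2}{2(\kappa+1)},\qquad
n=\min\Big\{T,\Big\lceil\frac D{\eta L}\Big\rceil\Big\}.
\]
At the usual step size, $n\asymp\sqrt T$. Theorem~\ref{thm:upper} then allows a step to exceed $\eta L$ by a factor of about $n^{1/2}$. Conditioning lowers this exponent, but does not make it zero.

\subsection{Upper bound}

\begin{theorem}\label{thm:smoothupper}
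If $R$ is $\kappa$-conditioned, then $\US(T)\le5\sqrt\kappa\,(1+\ln T)\,\eta L\,n^{\gamma(\kappa)}$.
\end{theorem}

\begin{proof}
Write $\gamma=\gamma(\kappa)$ and
\[
u_t=\frac{w_t-w_{t+1}}{\eta L},\qquad p_t=\frac{\nabla R(w_t)-\nabla R(w_{t+1})}{\eta L}.
\]
By \eqref{eq:opt}, $s_{t+1}=Lp_t-g_t$. We may assume that $u_T\ne0$.

We measure time backwards from the end of the run. For $\tau\in(T-j,T-j+1]$, set $u(\tau)=u_j$ and $p(\tau)=p_j$, and define
\[
X(\tau)=\int_0^\tau u,\qquad E(\tau)=\int_0^\tau\ip pu.
\]
By \eqref{eq:coco} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\|X(\tau)\|\le\int_0^\tau\|u\|\le\sqrt{\tau E(\tau)}.
\end{equation}

\textbf{Convexity of $r$:} The subgradient inequalities give
\begin{equation}\label{eq:cycle}
\sum_{t=j+1}^T\ip{s_{t+1}}{u_t}\le\frac{r(w_{j+1})-r(w_{T+1})}{\eta L}\le\sum_{t=j+1}^T\ip{s_{j+1}}{u_t},
\end{equation}
the first for $j\ge0$ and the second for $j\ge1$. Since $\|g_t-g_j\|\le2L$, they imply
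\[
\sum_{t>j}\ip{p_t}{u_t}\le\sum_{t>j}\ip{p_j}{u_t}+2\sum_{t>j}\|u_t\|.
\]
Adding $(\tau-T+j)\ip{p_j}{u_j}$ to both sides and using \eqref{eq:cs}, we get
\begin{equation}\label{eq:E}
E(\tau)\le\ip{p(\tau)}{X(\tau)}+2\sqrt{\tau E(\tau)}.
\end{equation}
The first inequality of \eqref{eq:cycle}, with $j=T-n$, also gives
\[
\frac{r(w_{T-n+1})}{\eta L^2}\ge E(n)-\sqrt{nE(n)}\ge\frac{E(n)-n}2.
\]
The left side is zero if $n=T$. Otherwise it is at most $n(1+\ln T)$, by Theorem~\ref{thm:upper}. In both cases,
\begin{equation}\label{eq:En}
E(n)\le3n(1+\ln T).
\end{equation}

\textbf{Stability:} Let $\lambda=\kappa/(\kappa+1)$ and consider
\[
V(\tau)=\tau^{-\beta}\Big(E(\tau)-\lambda\frac{\|X(\tau)\|^2}\tau\Big).
\]
By \eqref{eq:cs}, $V(\tau)\ge\tau^{-\beta}E(\tau)/(\kappa+1)>0$. Put $Y=X/\tau$. Differentiating and applying \eqref{eq:E} shows that, away from integer $\tau$,
\[
\tau^\beta V'\ge\Big[\ip pu-\ip{\beta p+2\lambda u}{Y}+\lambda(1+\beta)\|Y\|^2\Big]-2\beta\sqrt{E/\tau}.
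\]
The bracket is nonnegative for every $Y$, because \eqref{eq:coco} gives
\[
\|\beta p+2\lambda u\|^2=\frac{4\kappa}{(\kappa+1)^2}\big(\|p\|^2+\kappa\|u\|^2\big)+4\lambda\beta\ip pu\le4\lambda(1+\beta)\ip pu.
\]
It follows that $(\sqrt V)'\ge-\beta\sqrt{\kappa+1}\,\tau^{\gamma-1}$. Integrate this from $1$ to $n$. Using $\|u_T\|^2\le E(1)\le(\kappa+1)V(1)$, the bound $V(n)\le n^{-\beta}E(n)$, and \eqref{eq:En}, we obtain
\[
\|u_T\|\le\sqrt{3(\kappa+1)(1+\ln T)}\;n^\gamma+2\sqrt\kappa\,n^\gamma\ln n\le5\sqrt\kappa\,(1+\ln T)\,n^\gamma.\qedhere
\]
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{thm:smoothlower}
For each $\kappa>1$ there are $\gamma_-(\kappa)>0$ and $c_\kappa>0$ with the following property. For all $\eta,L,D,T$ with $n\ge9$, there is an instance on a finite-dimensional Euclidean ball, with a $\kappa$-conditioned mirror map, such that
\[
\US(T)\ge c_\kappa\,\eta L\,n^{\gamma_-(\kappa)}.
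\]
The exponent satisfies
\begin{enumerate}
\item[(a)] $\gamma_-(\kappa)=\frac12-\frac{\ln8}{2\ln\lfloor\kappa\rfloor}$ for $\kappa\ge9$;
\item[(b)] $\gamma_-(\kappa)=\frac{(\kappa-1)^2}{16}+O((\kappa-1)^3)$ as $\kappa\to1$.
\end{enumerate}
In particular, $\gamma_-(\kappa)/\gamma(\kappa)\to1$ both as $\kappa\to\infty$ and as $\kappa\to1$.
\end{theorem}

\begin{proof}
Let $N=\lfloor(n-1)/2\rfloor\ge4$. We will construct a run with step size $1$ that starts at $0$, lasts at most $2N$ rounds and stays in the ball of radius $N$. Its gradients will be bounded by an absolute constant $L_0\ge1$, and its last step will have length $\Omega_\kappa(N^{\gamma_-})$.

This suffices. With $\xi=\eta L/L_0$, replace $w_t$, $g_t$, $R$ and $r$ by $\xi w_t$, $(\xi/\eta)g_t$, $\xi^2R(\cdot/\xi)$ and $(\xi^2/\eta)r(\cdot/\xi)$. This preserves the conditioning and gives \eqref{eq:opt} with step size $\eta$. The ball now has diameter $2N\xi\le D$. Adding rounds with $g_t=0$ at the start brings the length of the run to $T$.

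\medskip
\textbf{(a) A cascade.} We may assume that $\kappa\ge9$ is an integer. Let $\kappa^K$ be the largest power of $\kappa$ not exceeding $N$. For $0\le i\le K$, set
\[
n_i=\kappa^{K-i},\qquad F_i=(\kappa/8)^{i/2},\qquad b_0=0,\qquad b_i=(n_{i-1}-n_i)F_i/\kappa\quad(i\ge1).
\]
On coordinates $y_0,\dots,y_K$, take $R(y)=\sum_iR_i(y_i)$ with $R_i'(y)=\kappa\min\{y,b_i\}+(y-b_i)_+$. This map is $\kappa$-conditioned. Let
\[
r(y)=\sum_{i=1}^K\Big(\frac{F_{i-1}}2(y_{i-1}-b_{i-1})-F_iy_i\Big)_+ ,
\]
and play the loss $-y_0$ for $n_0$ rounds.

Define a trajectory from \eqref{eq:opt} as follows. For hinge $i$, use the gradient of its argument in the last $n_{i-1}$ rounds, and use $0$ before that. Then $y_0$ moves at speed $F_0/2$. For $i\ge1$, the coordinate $y_i$ stays at $0$ until $n_{i-1}$ rounds remain. It then moves at speed $F_i/\kappa$ and reaches $b_i$ when $n_i$ rounds remain, after which its speed is $F_i/2$. The exception is the last coordinate $y_K$, whose final speed is $F_K$.

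We check that these choices are subgradients. Before the last $n_{i-1}$ rounds, $y_{i-1}\le b_{i-1}$ and $y_i=0$, so the argument of hinge $i$ is nonpositive. After $k\le n_{i-1}$ of those rounds, $y_{i-1}-b_{i-1}=kF_{i-1}/2$ and
\[
y_i\le F_ik/\kappa+F_i(k-n_{i-1}+n_i)_+\le2F_ik/\kappa.
\]
The argument is then at least $kF_{i-1}^2/4-2kF_i^2/\kappa=0$, as required.

If $K\ge1$, then $y_0\le n_0/2$ and $y_i\le2n_0(8\kappa)^{-i/2}$ for $i\ge1$, so $\|y\|\le n_0\le N$. If $K=0$, the run is a single unit step. In either case the last step has length at least $F_K=(\kappa^K)^{\gamma_-}\ge(N/\kappa)^{\gamma_-}$.

\medskip
\textbf{(b) A spiral.} We work first in $L^2(\RR)$. Let $c(\sigma)$ be the function $x\mapsto(2/\pi)^{1/4}e^{-(x-\sigma)^2}$. Each derivative of the curve $c$ has constant norm, the vectors $c(\sigma)$ and $c'(\sigma)$ are orthonormal, and
\begin{equation}\label{eq:kernel}
\ip{c(\sigma+u)}{c(\sigma)}=e^{-u^2/2}.
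\end{equation}

\emph{The mirror map.} Let $B=c\otimes c'+c'\otimes c$, so that $\|B(\sigma)\|=1$ and $B',B''$ are uniformly bounded. For a small $\omega>0$, define
\[
h(w)=\tfrac12\ip{w}{B(\omega\ln\|w\|)\,w},\qquad h(0)=0,\qquad R_0(w)=\tfrac12\|w\|^2-2\omega h(w).
\]
For $w\ne0$, put $e=w/\|w\|$. Then $\nabla h=Bw+\frac\omega2\ip e{B'e}w$ and
\[
\nabla^2h=B+\omega(B'e\otimes e+e\otimes B'e)+\tfrac\omega2\ip e{B'e}(I-2e\otimes e)+\tfrac{\omega^2}2\ip e{B''e}\,e\otimes e.
\]
The gradient is continuous at $0$. It is therefore globally $(1+C\omega)$-Lipschitz, for an absolute constant $C$. With $\zeta=2\omega(1+C\omega)$, the map $R_0/(1-\zeta)$ is $\frac{1+\zeta}{1-\zeta}$-conditioned.

Choose the largest $\omega$ such that $\zeta\le1/2$ and $\frac{1+\zeta}{1-\zeta}\le\kappa$. Then $0<\omega\le1/4$, and
\begin{equation}\label{eq:omega}
\omega=(\kappa-1)/4+O((\kappa-1)^2)\qquad(\kappa\to1).
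\end{equation}
We construct a run for $R_0$. Dividing $R_0$, $r$ and all $g_t$ by $1-\zeta$ then leaves the iterates unchanged and at most doubles the gradients.

\emph{The curve.} For $\rho>0$, let $W(\rho)=\rho\,c(\omega\ln\rho)$ and $G(\rho)=\nabla R_0(W(\rho))$. Since $Bc=c'$ and $\ip c{B'c}=-2$,
\[
G(\rho)=\rho\big((1+2\omega^2)c-2\omega c'\big),\qquad
G'(\rho)=(1+2\omega^2)c-\omega(1-2\omega^2)c'-2\omega^2c'',
\]
where $c,c',c''$ are evaluated at $\omega\ln\rho$. In particular, $\|G'(\rho)\|=O(1)$ and $\|G''(\rho)\|=O(1/\rho)$. Set
\[
\nu=\frac{\omega^2(1-2\omega^2)}{1+4\omega^2},\qquad S(\rho)=(N/\rho)^\nu G'(\rho).
\]
For $\rho,\tilde\rho>0$ and $u=\omega\ln(\tilde\rho/\rho)$, differentiating \eqref{eq:kernel} gives
\begin{align*}
\ip{G'(\tilde\rho)}{c(\omega\ln\rho)}
&=e^{-u^2/2}\big(1+4\omega^2+\omega(1-2\omega^2)u-2\omega^2u^2\big)\\
&\le(1+4\omega^2)e^{\nu u/\omega}=(1+4\omega^2)(\tilde\rho/\rho)^\nu,
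\end{align*}
with equality when $\tilde\rho=\rho$. Hence
\begin{equation}\label{eq:support}
\ip{S(\rho)}{W(\rho)}\ge\max\big\{0,\ip{S(\tilde\rho)}{W(\rho)}\big\}\qquad\text{for all }\rho,\tilde\rho>0.
\end{equation}

\emph{The run.} Define radii by
\[
\rho_0=N^{2\nu/(1+2\nu)},\qquad\rho_{k+1}=\rho_k+(N/\rho_k)^\nu,
\]
and let $J$ be the last index with $\rho_J\le N$. The increments decrease, starting from $\sqrt{\rho_0}$, and are at least $1$ for $k\le J$. Also $1\le\rho_0\le\sqrt N$. It follows that $1\le J\le N$ and $\rho_J\ge N/2$. Let
\[
r(w)=\max\Big\{0,\ \max_{0\le k\le J}\ip{S(\rho_k)}{w}\Big\}.
\]
By \eqref{eq:support}, $S(\rho_k)$ is a subgradient of $r$ on the whole ray from $0$ through $W(\rho_k)$.

We specify the iterates and subgradients, and define $g_t$ by \eqref{eq:opt}. First move from $0$ to $W(\rho_J)$ in $N$ equal steps, with subgradient $S(\rho_J)$. These steps have length at most $1$, and $\|S(\rho_J)\|=O(1)$, so $\|g_t\|=O(1)$. Next, for $k=J-1,\dots,0$, move from $W(\rho_{k+1})$ to $W(\rho_k)$ with subgradient $S(\rho_k)$. By Taylor's theorem,
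\[
\|g_t\|=\big\|G(\rho_{k+1})-G(\rho_k)-(\rho_{k+1}-\rho_k)G'(\rho_k)\big\|
=O\Big(\frac{(\rho_{k+1}-\rho_k)^2}{\rho_k}\Big)=O(1).
\]
All implied constants are absolute. The run lasts at most $2N$ rounds and stays in the ball of radius $N$. Its last step has length at least $\rho_1-\rho_0=N^{\nu/(1+2\nu)}$.

Finally, restrict $R_0$ and $r$ to the span of the iterates, and project the $g_t$ and the subgradients onto this span. This preserves \eqref{eq:opt} and all the bounds, and makes the instance finite-dimensional. For $1<\kappa<9$ we take $\gamma_-(\kappa)=\nu/(1+2\nu)>0$. This equals $\omega^2+O(\omega^4)$, so (b) follows from \eqref{eq:omega}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The cumulative stability bound of \cite{SJT} for COMiD has a uniform counterpart, but at a polynomially slower rate. At the usual step size, the average step is $O(T^{-1/2})$ and the worst step is $\Theta(T^{-1/4}\sqrt{\log T})$. The entropy is as bad as any mirror map in this respect, and no bound $\kappa>1$ on the condition number removes the polynomial loss. When every step must be short and $r$ may be steep, dual averaging has the stronger guarantee.

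Several questions remain open. On a simplex of fixed dimension $d\ge8$, our bounds differ by a factor of $\sqrt{\log T}$. For conditioned mirror maps, we have determined the exponent only asymptotically at the two ends of the range of $\kappa$, and our examples use a dimension that grows with $n$. Finally, our composite terms are designed for a given horizon and a constant step size. It would be useful to know which natural non-Lipschitz terms, such as barriers, can produce long steps.

\end{document}
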